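# Graph-Structured Crawling: Near-Optimality at the Price of Entropy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This study concerns crawling when one hidden event can change many objects at once. In the latent Bernoulli process model of Bateni, Chen, Esfandiari, and Tavakkol, events reach objects through a weighted graph, a query reveals one bit, and choosing even the last query optimally is #P-hard. We show that an efficient crawler can nevertheless compete with one that *observes* the events, at a cost governed by their entropy $H$. Suppose the graph and rates are known, and $Q$ bounds the expected number of queries of the observing crawler. On every graph, our crawler matches its staleness up to a factor $1+\varepsilon$ and an additive $\sigma$ fraction of the maximum, using $(1+\varepsilon)Q+O_\varepsilon(H/\sigma)$ queries in expectation. The order $H/\sigma$ is optimal in the worst case.

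We then allow only one query per step and hide both the graph and the rates. For large instances with constant rates, balanced objects, and a long horizon, a polynomial-size log of past updates yields an additive approximation scheme for the optimal hitting rate whenever the entropy per step is small enough. This covers all such instances whose shared sources have weighted out-degree above a logarithmic threshold.

## 1 INTRODUCTION

A crawler keeps copies of objects that change over time, such as web pages or the opening hours of parks. These changes often have common causes. A storm closes many parks, and a news story rewrites many pages. A crawler that heard about the storm would know where to look. An actual crawler learns only whether each object it visits has changed since the previous visit.

Bateni et al. [3] formalized this situation as graph-structured crawling and identified two obstacles. A general update process can take exponential time to learn. Even in their concrete latent Bernoulli process model, with all parameters known, selecting the best object is #P-hard. They gave an exponential-time dynamic program and a reinforcement learning heuristic. Their work leaves open whether an efficient crawler can provably obtain the benefit of the graph.

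In this paper, we study this question by comparing against a stronger benchmark, the *informed* crawler, which sees each latent event as it happens. Our intuition is that an event affecting many objects takes few bits to describe and leaves many traces. We turn this into an algorithm that never identifies the events and never computes a posterior. It only predicts their effect on the objects. Our main contributions are the following.

- For every known graph and all known time-varying rates, we give a fully polynomial-time crawler that nearly matches the best informed crawler under a budget on the expected number of queries. Beyond factors of $1+\varepsilon$, it pays a $\sigma$ fraction of the maximum staleness and $O_\varepsilon(H/\sigma)$ queries (Theorem 6.1). No assumption is made on degrees, overlaps, or weights.
- We show that the order $H/\sigma$ cannot be improved in the worst case, even with unlimited computation (Theorem 4.1).
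- We consider an arbitrary unknown latent process on a known graph, with a price on queries. Given a bound on the expected number of events, we come within a factor $2+\varepsilon$, plus similar additive terms, of a crawler that knows all events in advance (Theorem 6.3).
- With one query per step and an unknown graph, we learn from a log of past updates a crawler whose hitting rate is within $\varepsilon$ of the informed optimum (Theorem 7.1). This result assumes constant rates, balanced objects, small entropy per step, and a large instance and horizon. Its running time is polynomial for fixed accuracy and balance parameters.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the lower bound. Section 5 develops our prediction method, which Section 6 turns into crawlers. Section 7 treats unknown graphs, and Section 8 concludes.

## 2 RELATED WORK

Cho and Garcia-Molina [6] and Azar et al. [2] optimized refresh rates for pages modeled as separate Poisson processes. Kolobov et al. [13] allowed some pages to announce their changes. Busa-Fekete et al. [4] derived optimal threshold policies for noisy announcements under an average bandwidth constraint. In those works, side information is supplied to the crawler page by page. Here it must be extracted from queries to other objects. Cho and Ntoulas [7] proposed sampling a few pages of a site to decide whether to download the rest, an early form of this idea for disjoint groups.

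Bateni et al. [3] introduced the model we study. They suggested combining their dynamic program with sampling, but did not prove a polynomial-time approximation guarantee. Guha et al. [10] gave constant-factor approximations for partially observed restless bandits with independent arms. Shisher et al. [16] scheduled correlated sources using policies that ignore the observed values, with an optimality gap that vanishes asymptotically when correlation is weak. Our benchmark is fully adaptive, and our bounds improve as events affect more objects.

Min and Russo [14] bounded regret in nonstationary bandits by the entropy rate of the optimal action and an information ratio. This is the closest precedent for charging a controller for entropy. Their actions do not affect the environment, their ratio grows with the number of unstructured arms, and their algorithms use the posterior. Arora et al. [1] learned noisy-OR networks, of which one step of our model is an example, under structural assumptions on the weights. We do not recover the network.

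Several of our tools are borrowed. The prediction rule adapts Prod [5] and Soft-Bayes [15] to the matching-loss gradient of Helmbold et al. [11]. Pricing queries is Whittle's relaxation [18], and converting regression error into decision regret is in the spirit of Foster and Rakhlin [9]. Section 6.2 uses the balancing rule of Dooly et al. [8]. Section 7 combines sampled lookahead trees [12] with sample-based multistage linear programming [17].

## 3 CRAWLING WITH AND WITHOUT THE LATENT PROCESS

**Updates.** There are $n$ objects $V$, $m$ latent sources $U$, and weights $w_{uv}\in[0,1]$. At each step $t\in[T]$, source $u$ has an arrival $X_u(t)\sim\mathrm{Ber}(\lambda_u(t))$, which updates object $v$ with probability $w_{uv}$. Object $v$ also has a private update with probability $\beta_v(t)$. All these choices are independent. The model of [3] is the case $U=V$ and $\beta=0$. A source with only one out-neighbor can be absorbed into $\beta$, so $U$ need only contain shared sources.

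Given $X$, object $v$ is updated at step $t$ with probability
$$\xi_v(t)=1-(1-\beta_v(t))\prod_u\bigl(1-w_{uv}X_u(t)\bigr).$$
We write $p_v(t)=\mathbb E\,\xi_v(t)$ and $y\oplus y'=y+y'-yy'$.

**Crawling.** An object is *stale* if it has been updated since its last query. Initially none is stale. After the updates of a step, the crawler adaptively queries distinct objects. A query reveals whether the object is stale and refreshes it. Each object still stale at the end of step $t$ costs $c_v(t)\ge0$.

Let $S$ be the expected total staleness cost, $N$ the expected number of queries, and $C=\sum_{v,t}c_v(t)$ the largest possible staleness cost. Sections 4 and 6 constrain or price $N$ and allow several queries in a step. Section 7 allows one query per step.

**Informed crawlers.** An informed crawler also sees $X(t)$ before the queries of step $t$. It can simulate any ordinary crawler, including the optimal dynamic program of [3]. Crawlers are ordinary unless stated otherwise.

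Let $A(v,t)$ be the last step before $t$ at which $v$ was queried, or $0$ if there is none, and set
$$\mu_v(t)=\bigoplus_{A(v,t)<s\le t}\xi_v(s).$$
Given $X$, updates are independent across objects and steps. No answer received so far depends on the updates of $v$ after its last query. Hence, conditioned on all of $X$ and on the crawler's history, an object not yet queried at step $t$ is stale with probability $\mu_v(t)$. In particular,
$$S=\mathbb E\sum_{v,t}c_v(t)\,\mu_v(t)\,\mathbb 1\{v\text{ is not queried at }t\}.\tag{1}$$

**Hitting rate.** A *hit* is a query to a stale object. The reward in [3] is the number of hits per step. Every transition from fresh to stale produces one hit, unless the object stays stale until the end. Taking $c_v(t)=p_v(t+1)$ for $t<T$ and $c_v(T)=0$ therefore gives
$$0\le\sum_{v,t}p_v(t)-S-\mathbb E[\text{hits}]\le n.\tag{2}$$
Thus, up to an additive $n/T$, maximizing the hitting rate is a special case of minimizing staleness.

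**Entropy.** We define
$$H=\sum_{u,t}\lambda_u(t)\ln\frac{e}{\lambda_u(t)}.$$
This is at least the Shannon entropy of $X$, and at most twice that entropy when all rates are at most $1/2$. Private updates and the randomness of the edges do not contribute to $H$.

## 4 AN IMPOSSIBILITY RESULT

We first determine what can be hoped for. The following theorem shows that an overhead of order $H/\sigma$ is necessary in the worst case, even if the budget is multiplied by a constant.

**Theorem 4.1.** *For every $K_0\ge1$ there is $c_0>0$ with the following property. There are constant-rate instances, with $\sigma$ arbitrarily small and the entropy per arrival arbitrarily large, in which an informed crawler has $S=0$ and $N\le Q$, while every ordinary crawler with $S\le\sigma C$ has*
$$N\ge K_0Q+c_0H/\sigma.$$

*Proof.* Let $k=\lceil8eK_0\rceil$, and let $r,g\ge1$ be arbitrary integers. The objects form $r$ groups, each consisting of $k$ blocks of $g$ objects. Thus $n=rkg$. The sources are the vectors $u\in[k]^r$, each with rate $1/m$. Source $u$ has weight $1/(2g)$ to every object in block $u_i$ of group $i$, for each $i$. Set $\beta=0$, $c=1$, and $\sigma=1/(8ekg)$.

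We have $C=nT$ and $H=T(1+r\ln k)$, and one arrival is expected per step. An informed crawler queries the out-neighbors of each arrival and achieves $S=0$ with $Q=nT/k$.

Now fix an ordinary crawler and a step. Condition on all earlier steps, on the crawler's coins, and on the event that exactly one arrival occurs in this step. That event has probability at least $1/e$. The arriving source is uniform, so the new updates in different groups are independent.

Consider the hypothetical run of this step in which the new updates in group $i$ are erased. Let $\nu_i$ be the number of objects of group $i$ that it queries. This run is independent of the erased updates. With probability at least $1/2$ there are no such updates, and the real run equals the hypothetical one. Hence group $i$ receives at least $\mathbb E\nu_i/2$ queries in expectation.

An object $v$ is the only newly updated object of its group with probability at least $1/(4kg)$. If the hypothetical run does not query $v$, the two runs again agree and $v$ stays stale. Hence the expected staleness of group $i$ is at least $(kg-\mathbb E\nu_i)/(4kg)$.

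Let $\nu$ be the sum of $\mathbb E\nu_i$ over groups and steps, averaged over the past and the coins. Then
$$N\ge\frac{\nu}{2e},\qquad S\ge\frac{nT-\nu}{4ekg}.$$
If $S\le\sigma C$, then $\nu\ge nT/2$ and so $N\ge nT/(4e)$. Finally, $K_0Q\le nT/(8e)$ and $H/\sigma\le8e(1+\ln k)nT$. The claim follows with $c_0=1/(64e^2(1+\ln k))$. □

## 5 TRACKING THE LATENT PROCESS

In this section, we predict $\mu_v(t)$ from the answers to queries.

**Prediction.** Fix $\alpha\in(0,1]$. Choose $\eta$ so that $\Lambda=\ln(1/\eta)\ge1$ and $\eta\Lambda\le\alpha/4800$. This is possible with $1/\eta=O(\alpha^{-1}\log(2/\alpha))$. Let $a(y)=\min\{\Lambda,-\ln(1-y)\}$.

The *tracker* keeps a number $x_j\ge0$ for each pair $j=(u,s)$. For object $v$ at step $t$, let $a_j=a(w_{uv})$ if $A(v,t)<s\le t$, and $a_j=0$ otherwise. Let $b$ be the sum of $a(\beta_v(s))$ over the same steps. The prediction is
$$\hat\mu_v(t)=1-e^{-\hat z},\qquad\hat z=b+\sum_ja_jx_j.$$

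**Update.** Before seeing the answer $o\in\{0,1\}$ to a query, the crawler assigns the query a weight $\omega\in[0,1]$. The tracker then sets
$$x_j\leftarrow x_j\bigl(1+\eta\omega a_j(o/\hat\mu-1)\bigr).\tag{3}$$
Positive coordinates stay positive. We always initialize so that, almost surely, $x_j>0$ whenever $X_j=1$. Thus $\hat\mu=0$ implies $\mu=0$, and in that case we skip the update.

We measure error by $d=(\mu-\hat\mu)^2/\max\{\mu,\hat\mu\}$, with $0/0=0$. If the larger of $\mu,\hat\mu$ exceeds twice the smaller, it is at most $4d$. Therefore
$$\max\{\mu,\hat\mu\}\le2\min\{\mu,\hat\mu\}+4d.\tag{4}$$

**Lemma 5.1.** *Let $z,\hat z,\chi\ge0$, $\hat\mu=1-e^{-\hat z}$, and $\mu=1-e^{-z}+\chi\le1$. Let $o\sim\mathrm{Ber}(\mu)$, $D=(z-\hat z)(\mu-\hat\mu)$, and $D_+=\max\{D,0\}$. Then*
$$z\,\mathbb E(o-\hat\mu)^2\le\mu^2+\mu\hat\mu+D_+,\qquad D-\tfrac12D_+\ge\tfrac12(\mu-\hat\mu)^2-2\chi.$$

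*Proof.* Since $ye^{-y}\le1-e^{-y}$, we have $z(1-\mu)\le\mu$ and $\hat z(1-\hat\mu)\le\hat\mu$. Write $\mathbb E(o-\hat\mu)^2=\mu(1-\mu)+(\mu-\hat\mu)^2$. The first term, multiplied by $z$, is at most $\mu^2$. If $\hat\mu\ge\mu$, then $z(\hat\mu-\mu)^2\le z(1-\mu)\hat\mu\le\mu\hat\mu$. Otherwise,
$$z(\mu-\hat\mu)^2=D(\mu-\hat\mu)+\hat z(\mu-\hat\mu)^2\le D_++\mu\hat\mu.$$
This proves the first inequality.

If $\hat\mu\notin(\mu-\chi,\mu)$, the factors of $D$ have the same sign, and
$$D\ge|\mu-\chi-\hat\mu|\,|\mu-\hat\mu|\ge(\mu-\hat\mu)^2-\chi.$$
Otherwise $(\mu-\hat\mu)^2\le\chi$ and $0\le-D\le(\hat z-z)e^{-\hat z}\le e^{-z}-e^{-\hat z}\le\chi$. Both cases give the second inequality. □

**Lemma 5.2.** *Let $\Phi=\sum_j(x_j-X_j\ln x_j)$, with initial value $\Phi_0$. For any adaptive choice of queries and weights,*
$$\mathbb E\sum_{\text{queries}}\omega d\le\alpha\,\mathbb E\sum_{\text{queries}}\omega\min\{\mu,\hat\mu\}+\frac4\eta\,\mathbb E\Phi_0.$$
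*This holds for any distribution of $X$. In the model of Section 3, initializing $x_{(u,s)}=\lambda_u(s)$ gives $\mathbb E\Phi_0=H$.*

*Proof.* Condition on $X$ and the history up to the answer of a query. Put $\gamma=\eta\omega$ and $z=b+\sum_ja_jX_j$. Then $\mu=1-e^{-z}+\chi$ with $\chi\ge0$. If $\chi>0$, some term of $z$ was truncated at $\Lambda$, so $z\ge\Lambda$, $\chi\le\eta$, and $\mu\ge1/2$. In all cases $z\ge\mu$.

The expected decrease of $\Phi$ is
$$\Delta=\sum_jX_j\,\mathbb E\ln\bigl(1+\gamma a_j(o/\hat\mu-1)\bigr)-\gamma(\hat z-b)\frac{\mu-\hat\mu}{\hat\mu}.$$
We claim that
$$\Delta\ge\gamma\bigl(d/2-300\eta\Lambda\mu\bigr).\tag{5}$$

**Case 1: $\mu\le10\hat\mu$.** Whenever $X_j=1$, we have $a_j\le\min\{z,\Lambda\}\le2\Lambda\mu\le20\Lambda\hat\mu$. Thus $\sum_jX_ja_j^2\le20\Lambda\hat\mu z$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and then Lemma 5.1,
$$\Delta\ge\frac{\gamma}{\hat\mu}\Bigl(D-20\eta\Lambda(\mu^2+\mu\hat\mu+D_+)\Bigr)\ge\gamma\Bigl(\frac d2-\frac{2\chi}{\hat\mu}-220\eta\Lambda\mu\Bigr).$$
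If $\chi>0$, then $\hat\mu\ge1/20$ and $2\chi/\hat\mu\le80\eta\mu$. This proves (5) in Case 1.

**Case 2: $\mu>10\hat\mu$.** Now $\hat\mu<1/10$ and $\hat z\le2\hat\mu$, so the subtracted term in $\Delta$ is at most $2\gamma\mu$. The outcome $o=0$ contributes at least $-2\gamma z(1-\mu)\ge-2\gamma\mu$ to the sum.

For $o=1$, note that $z-b\ge\mu-\hat z\ge8\hat\mu$. Since $\sum\ln(1+y_j)\ge\ln(1+\sum y_j)$ for $y_j\ge0$, this outcome contributes at least $\mu\ln(1+7\gamma)\ge5\gamma\mu$. Hence $\Delta\ge\gamma\mu\ge\gamma d$, which proves (5).

We sum (5) over the queries and use $\Phi\ge0$ to get
$$\mathbb E\sum\omega d\le\frac2\eta\,\mathbb E\Phi_0+\frac\alpha8\,\mathbb E\sum\omega\mu.$$
Bounding $\mu$ by (4) and rearranging completes the proof. □

## 6 TRACKING-BASED CRAWLER

We now convert predictions into decisions. Throughout, $\Gamma_\varepsilon$ denotes a quantity of order $\varepsilon^{-5}\log(2/\varepsilon)$ that does not depend on the instance. Running times count arithmetic operations, including exponentials and logarithms.

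### 6.1 Known Rates

**Theorem 6.1.** *Consider any latent Bernoulli process model with known parameters. Let $Q\ge1$ and $\varepsilon,\sigma\in(0,1)$. Let $S_Q^*$ be the least staleness of an informed crawler with $N\le Q$. There is an ordinary crawler, running in time polynomial in $n,m,T,1/\varepsilon,1/\sigma$, with*
$$S\le(1+\varepsilon)S_Q^*+\sigma C,\qquad N\le(1+\varepsilon)Q+\Gamma_\varepsilon H/\sigma.$$

For example, suppose the weights are binary, $\beta=0$, all rates equal $\lambda$, all out-degrees are at least $k$, and $p_v\le1/2$. An informed crawler achieves zero staleness when $Q$ is the expected number of updates, and $H/Q\le2\ln(e/\lambda)/k$. With $2Q$ queries, our crawler therefore incurs only an $O(\ln(e/\lambda)/k)$ fraction of the maximum staleness, however the neighborhoods overlap.

We first put a price $\theta>0$ on each query. Write $J=S+\theta N$, and let $J^*$ be its minimum over informed crawlers. The informed problem separates across objects. For a fixed $v$, define $W_T(y)=c_v(T)y$ and
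$$R_t(y)=\min\{W_t(y),\,\theta+W_t(0)\},\qquad W_t(y)=c_v(t)y+\mathbb E\,R_{t+1}\bigl(y\oplus\xi_v(t+1)\bigr).$$
The gain from a query is $G_{v,t}(y)=W_t(y)-W_t(0)$. By backward induction, $G_{v,t}$ is concave and nondecreasing. The range of $R_{t+1}$ has length at most $\theta$, so
$$G_{v,t}(y)\le c_v(t)y+\theta.\tag{6}$$

We compute $\tilde G$ with $|\tilde G-G|\le\varepsilon\theta$ by running the recursion on a grid, applying the sources one at a time and rounding after each. All functions involved are $C$-Lipschitz, so a spacing of $\varepsilon\theta/(2C(m+2)T)$ suffices.

**Algorithm 1** TrackAndCrawl

```
Initialize the tracker with x = λ and α = ε³.
for t = 1, ..., T and each object v in turn do
    c ← c_v(t);  μ̂ ← the tracker's current prediction for v
    if σc ≥ θ/2 then                                    (Rule 1)
        query v with weight 0
    else if μ̂ ≥ σ and G̃_{v,t}(μ̂) ≥ (1 − 2ε)θ then       (Rule 2)
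        query v with weight σ/μ̂
    else                                                (Rule 3)
        with probability σc/θ, query v with weight 1
```

The weights are chosen so that a unit of weighted tracking error has the same price, $\theta/\sigma$, under Rules 2 and 3.

**Proposition 6.2.** *After rescaling $\varepsilon$ and $\sigma$ by absolute constants, Algorithm 1 satisfies*
$$J\le(1+\varepsilon)J^*+\sigma C+\theta\,\Gamma_\varepsilon H/\sigma.$$
*It runs in time polynomial in $n,m,T,1/\varepsilon,C/\theta$.*

*Proof.* **Step 1: Decompose the excess cost.** Fix $v$. Let $y(t)=0$ if $v$ is queried at $t$, and $y(t)=\mu_v(t)$ otherwise. Define the *loss* of this decision as
$$\theta\,\mathbb 1\{\text{query}\}+W_t(y(t))-R_t(\mu_v(t)).$$
It equals $(\theta-G(\mu))_+$ for a query and $(G(\mu)-\theta)_+$ for a skip.

We have $\mu_v(t+1)=y(t)\oplus\xi_v(t+1)$, and $\xi_v(t+1)$ is independent of the past. By (1), the expected losses of any informed or ordinary crawler telescope to $J$ minus a constant. An informed crawler can make every loss zero. Hence the expected total loss is $J-J^*$.

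**Step 2: Bound each loss.** Under Rule 1, the loss is at most $\theta\le2\sigma c$.

Under Rule 2, $G(\hat\mu)\ge(1-3\varepsilon)\theta$. Put $\varrho=(1-\mu/\hat\mu)_+$, so that $\varrho^2\le d/\hat\mu$. Concavity gives $G(\mu)\ge(1-\varrho)G(\hat\mu)$. Since $\varrho\le\varepsilon+\varrho^2/\varepsilon$, the loss is at most
$$\theta(3\varepsilon+\varrho)\le4\varepsilon\theta+\frac{\theta}{\sigma\varepsilon}\,\omega d.$$

Under Rule 3, querying contributes at most $\sigma c$ in expectation. By (6), skipping loses at most $c\mu$. If $\hat\mu<\sigma$, this is at most $2\sigma c+4cd$ by (4). Otherwise $G(\hat\mu)<(1-\varepsilon)\theta$. A positive loss then requires $G(\mu)>\theta$, and concavity gives $\hat\mu<(1-\varepsilon)\mu$, so $\mu\le d/\varepsilon^2$. In both cases, the expected loss is at most $3\sigma c+4cd/\varepsilon^2$. Moreover, $cd$ equals $\theta/\sigma$ times the expected contribution of this decision to $\sum\omega d$.

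Adding these bounds,
$$J-J^*\le3\sigma C+4\varepsilon J+\frac{4\theta}{\sigma\varepsilon^2}\,\mathbb E\sum\omega d.\tag{7}$$

**Step 3: Charge the tracking error.** Consider $(\theta/\sigma)\sum\omega\min\{\mu,\hat\mu\}$. A Rule 2 query contributes at most its price $\theta$. A Rule 3 decision contributes at most $c\mu$ in expectation. This is at most twice its expected staleness cost, because it skips with probability at least $1/2$. Therefore
$$\frac\theta\sigma\,\mathbb E\sum\omega\min\{\mu,\hat\mu\}\le2J.\tag{8}$$
Lemma 5.2 with $\alpha=\varepsilon^3$ now turns (7) into
$$(1-12\varepsilon)J\le J^*+3\sigma C+\frac{16\,\theta H}{\sigma\varepsilon^2\eta}.$$
Rescaling proves the proposition. □

*Proof of Theorem 6.1.* Put $\bar S=(1+\varepsilon)S_Q^*+\sigma C\le3C$ and $\bar N=(1+\varepsilon)Q+\Gamma_\varepsilon H/\sigma$. We may assume $C>0$ and $\bar N<nT$, since otherwise we query nothing or everything. Proposition 6.2 gives, for every $\theta$, a crawler with
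$$S_\theta\le\bar S+\theta(\bar N-N_\theta).\tag{9}$$

Consider the positive multiples of $\sigma C/\bar N$, up to the first one exceeding $3C/\varepsilon$. At each such price, estimate $N_\theta$ within $\varepsilon$ by simulation. By Hoeffding's inequality, polynomially many runs make the total failure probability at most $\varepsilon\sigma/(nT)$.

Suppose all estimates are accurate. By (9), the estimate at the largest price is at most $\bar N+2\varepsilon$. If this also holds at the smallest price, we use that price and obtain $S\le\bar S+\sigma C$ and $N\le\bar N+3\varepsilon$.

Otherwise we randomize between two consecutive prices $\theta<\theta'$ so that the estimated query count equals $\bar N+2\varepsilon$. The true count $N$ lies in $[\bar N,\bar N+3\varepsilon]$. Averaging (9) gives
$$S\le\bar S+\theta(\bar N-N)+(\theta'-\theta)\bar N\le\bar S+\sigma C.$$
Inaccurate estimates add at most $\sigma C$ to $S$ and $\varepsilon$ to $N$. Since $Q\ge1$, rescaling $\varepsilon$ and $\sigma$ completes the proof. □

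### 6.2 Unknown Latent Process

Lemma 5.2 does not use independence of the arrivals. We can therefore allow hidden autoregressive rates, as in [3], or a latent process that is too hard to learn.

**Theorem 6.3.** *Let $X$ be any binary process that is independent of the edge, private-update, and crawler coins. Suppose $w$, $\beta$, $c$, and a bound $Z\in[1,mT]$ on the expected number of arrivals are known. Let $J^\circ$ be the least value of $S+\theta N$ for a crawler that knows all of $X$ in advance. For $\varepsilon,\sigma\in(0,1)$, a polynomial-time ordinary crawler achieves*
$$J\le(2+\varepsilon)J^\circ+\sigma C+\theta\,\Gamma_\varepsilon\bar H/\sigma,\qquad\bar H=Z\ln(emT/Z).$$

*Proof.* Initialize $x_j=Z/(mT)$, so that $\mathbb E\Phi_0\le\bar H$, and take $\alpha=\varepsilon^2$. Keep Rules 1 and 3. Set $c'=0$ under Rule 1, and $c'=\min\{c,\theta/\hat\mu\}$ otherwise. The *debt* of an object is the sum of $c'\hat\mu$ since its last query, including the current step. The new Rule 2 queries the object, with weight $\sigma c'/\theta$, when its debt is at least $\theta$. Under Rule 3 we then have $c'=c$.

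Divide the timeline of each object into cycles, each ending at one of our queries or at $T$. Consider a cycle with final debt $y$ and error $f=\sum c'|\mu-\hat\mu|$, and account for staleness as in (1). Apart from the prices of Rule 1 and Rule 3 queries, we pay at most $2\min\{\theta,y\}+f$.

The benchmark either queries the object during the cycle, or has staleness probability at least our $\mu$ throughout it. It therefore pays at least $\min\{\theta,y\}-f$. Summing over cycles,
$$J\le2J^\circ+2\sigma C+3\,\mathbb E\sum c'|\mu-\hat\mu|.$$

Every decision has expected weight $\sigma c'/\theta$, and (8) still holds. By (4),
$$|\mu-\hat\mu|\le\varepsilon\max\{\mu,\hat\mu\}+d/\varepsilon\le2\varepsilon\min\{\mu,\hat\mu\}+5d/\varepsilon.$$
Lemma 5.2 thus gives $\mathbb E\sum c'|\mu-\hat\mu|\le14\varepsilon J+20\theta\bar H/(\sigma\varepsilon\eta)$. Rearranging and rescaling proves the theorem. □

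## 7 LEARNING-BASED CRAWLER

In this section, the crawler makes one query per step and does not know $w$, $\lambda$, or $\beta$. It receives a *log*, which lists the objects updated in each of a number of past steps. The log does not reveal latent arrivals.

We assume that the rates and costs are constant in time. We call an instance *$K$-balanced* if $p_v\le K/n$ and $c_v\le K/n$ for all $v$. Let $h=H/T$ be the entropy per step.

**Theorem 7.1.** *For every $\varepsilon\in(0,1)$ and $K\ge1$, there are $h_0=\mathrm{poly}(\varepsilon/K)>0$ and $n_0$ with the following property. Consider any $K$-balanced constant-rate instance with $h\le h_0$, $n\ge n_0$, and $T\ge n_0n$. Given $n,m,T$, the costs, and a log of $\mathrm{poly}(n,m,K/\varepsilon)$ steps, a crawler with one query per step achieves*
$$S\le S(\pi)+\varepsilon T$$
*for every informed crawler $\pi$ that knows the model and makes one query per step. Likewise, a crawler given the log achieves an expected hitting rate within $\varepsilon$ of the best such $\pi$. Expectations include the log. For fixed $\varepsilon$ and $K$, the running time is polynomial in $n,m,T$.*

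**Corollary 7.2.** *In Theorem 7.1, the condition $h\le h_0$ holds whenever every source has weighted out-degree $\sum_vw_{uv}\ge k$, for a suitable $k=\mathrm{poly}(K/\varepsilon)\log(2m)$.*

*Proof.* We have $1-p_v\le\exp(-\sum_u\lambda_uw_{uv})$. For $n\ge2K$, this gives $\sum_u\lambda_uw_{uv}\le2p_v$. Hence $\rho=\sum_u\lambda_u\le2K/k$. By Jensen's inequality, $h\le\rho\ln(em/\rho)$, which is at most $h_0$ for the stated $k$. □

### 7.1 Tracking with a Log

We use logged update sets in place of the unknown sources. Intersections of these sets supply the terms of the series $-\ln(1-y)=\sum_ky^k/k$, which lets us avoid clustering the log.

Fix a new parameter $\eta\in(0,1/2]$, and set $r=\lceil K/\eta\rceil$ and $\kappa=\eta/n$. Let $Y_1,\dots,Y_M$ be logged sets. For each $k\le r$, tuple $(i_1,\dots,i_k)\in[M]^k$, and step $s$, keep a coordinate $x_j$ with initial value $1/(kM^k)$. For object $v$ at step $t$, put $a_j=1$ if
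$$v\in Y_{i_1}\cap\dots\cap Y_{i_k}\quad\text{and}\quad A(v,t)<s\le t,$$
and $a_j=0$ otherwise. The prediction is $\hat\mu=1-e^{-\hat z}$, where $\hat z=\sum_ja_jx_j$.

To *record* a query, let $o'$ be the OR of its answer with an independent coin of bias $1-e^{-\kappa(t-A(v,t))}$. Then update $x_j\leftarrow x_j(1+\eta a_j(o'-\hat\mu))$.

**Lemma 7.3.** *Suppose the instance is $K$-balanced and $h\le\eta^2/r$. For a suitable $M=\mathrm{poly}(n,m,K/\eta)$, any crawler that runs for $\tau$ steps and records at most $N'$ queries, each chosen before seeing its answer, satisfies*
$$\mathbb E\sum_{\text{recorded}}(\mu-\hat\mu)^2=O\bigl(\eta(N'+\tau)\bigr).$$

*Proof.* **Step 1: A good log.** The *type* of a step is its arrival vector $\phi\in\{0,1\}^U$, which has probability $P(\phi)$. Call $\phi$ *common* if $P(\phi)\ge\eta/(2mn)$. There are at most $2mn/\eta$ common types. By Hoeffding's inequality, with probability at least $1-\eta$, every common type satisfies both of the following.

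- It occurs $M_\phi\ge e^{-\eta^2/r}MP(\phi)$ times in the log.
- Over these occurrences, the update frequency of every object is within $\kappa/r$ of its update probability given $\phi$.

A bad log contributes at most $\eta N'$ to the expected error. We fix a good log from now on.

**Step 2: A comparison vector.** If step $s$ has a common type $\phi$, set $x_j^*=1/(kM_\phi^k)$ on its $k$-tuples whose logged steps all have type $\phi$. Set all other coordinates to zero. Use the potential
$$\Phi=\sum_j\bigl(x_j-x_j^*+x_j^*\ln(x_j^*/x_j)\bigr)\ge0.$$
A step of common type initially contributes $r\ln(M/M_\phi)\le r\ln(1/P(\phi))+\eta^2$. Any other step contributes $\sum_{k\le r}1/k\le r\ln(1/P(\phi))$. The Shannon entropy of a type is at most $h$, so $\mathbb E\Phi_0\le2\eta^2\tau$.

**Step 3: Its approximation error.** Let $\psi(y)=\sum_{k\le r}y^k/k$. This function is $r$-Lipschitz on $[0,1]$ and is at most $-\ln(1-y)$. The power series of $e^{\psi(y)}$ has nonnegative coefficients and agrees with $1/(1-y)$ through degree $r$. Hence $e^{\psi(y)}\ge1+y+\dots+y^r$, and
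$$0\le e^{-\psi(y)}-(1-y)\le\frac{y^{r+1}}{1+y+\dots+y^r}\le\frac yr.\tag{10}$$

For a recorded query, write $z=\sum_ja_jx_j^*=\sum_sz_s$, where $s$ ranges over $(A(v,t),t]$. At a step of common type, $z_s$ is $\psi$ of the logged frequency, so $|z_s-\psi(\xi_v(s))|\le\kappa$. At other steps, $z_s=0$. Given $X$, the bit $o'$ has mean
$$\mu'=1-\prod_s(1-\xi_v(s))e^{-\kappa}.$$
Comparing the products factor by factor shows that $\chi=\mu'-(1-e^{-z})\ge0$. By (10), a step of common type contributes at most $\xi_v(s)/r+2\kappa$ to $\chi$. Any other step contributes at most $\xi_v(s)+\kappa$.

We next bound the contribution of uncommon types. Let $\rho=\sum_u\lambda_u\le h\le1/2$. The empty type is common. The type consisting of $u$ alone has probability at least $\lambda_u/2$. It follows that $\sum_{u,v}\lambda_uw_{uv}\le2K$, and that
$$\Pr[X_u(s)=1\text{ and the type is uncommon}]\le\lambda_u\rho+\eta/(mn).$$
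Using $\xi_v(s)\le\beta_v+\sum_uw_{uv}X_u(s)$, we obtain
$$\mathbb E\sum_v\xi_v(s)\,\mathbb 1\{\text{uncommon}\}\le3K\rho+\eta=O(\eta).$$
Each pair $(v,s)$ lies in the interval of at most one query. Therefore $\mathbb E\sum\chi=O(\eta\tau)$ and $\sum(\mu'-\mu)\le\eta\tau$.

**Step 4: Progress.** Put $D=(z-\hat z)(\mu'-\hat\mu)$. By $\ln(1+y)\ge y-y^2$ and Lemma 5.1, recording a query decreases $\Phi$ in expectation by at least
$$\eta D-\eta^2(2+D_+)\ge\eta\Bigl(\tfrac12(\mu'-\hat\mu)^2-2\chi-2\eta\Bigr).$$
Summing gives $\mathbb E\sum(\mu'-\hat\mu)^2=O(\eta(N'+\tau))$. The lemma follows from $(\mu-\hat\mu)^2\le(\mu'-\hat\mu)^2+2(\mu'-\mu)$. □

### 7.2 Planning with One Query per Step

A single event may update a constant fraction of all objects. The bandwidth constraint then couples the objects, so we plan ahead over sampled futures.

*Proof of Theorem 7.1.* Let $\delta$ be a sufficiently small constant multiple of $\varepsilon/K^2$. Set
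$$\ell=\delta n,\qquad L=\delta^{-3},\qquad\zeta=\delta^8,\qquad\eta=\zeta^3,\qquad h_0=\eta^2/r.$$
We take $1/\delta$ to be an integer and ignore the rounding of lengths, which is negligible for $n\ge n_0$.

Time is divided into *windows* of $\ell$ steps, and $L$ windows form an *epoch*. In each window, the crawler first queries a planned set of at most $(1-\zeta)\ell$ objects, filling unused steps arbitrarily. In the last $\zeta\ell$ steps, it queries uniformly random objects. Only these *probes* are recorded.

**Step 1: Estimate the state.** Let $y\in[0,1]^V$ be the vector of staleness probabilities at the start of a window, given $X$ and the history. Let $\hat y$ be the average of the prediction vectors $\hat\mu(t)$ over the probes of the preceding window. In the first window, $y=\hat y=0$.

For each such probe step $t$, the remaining queries and updates give $\mathbb E\|y-\mu(t)\|_1\le(K+1)\zeta\ell\le\zeta n$. Since probes are uniform, Lemma 7.3 and the Cauchy–Schwarz inequality bound the average of $\mathbb E\|\mu(t)-\hat\mu(t)\|_1$ over all probes by $O(n\sqrt{\eta/\zeta})$. Thus, on average over windows,
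$$\mathbb E\|y-\hat y\|_1=O(\zeta n).\tag{11}$$

**Step 2: Sample the future.** Let $\Xi=\bigoplus_s\xi(s)$, taken coordinatewise over one window. On an unused log segment of $\ell$ steps, run a fresh copy of the tracker, querying and recording every object at the last step. By Lemma 7.3, the resulting predictions form a vector $\hat\Xi$ with $\mathbb E\|\hat\Xi-\Xi\|_1=O(\zeta n)$, where $\Xi$ is the hidden vector of that segment. Repeat this on $M'=n/\zeta^3$ disjoint segments to obtain $\hat\Xi_1,\dots,\hat\Xi_{M'}$.

**Step 3: Solve a window game.** In state $y$, a player pays $\ell\langle c,y\rangle$ and chooses $B\subseteq V$ with $|B|\le(1-\zeta)\ell$. The next state is $y^B\oplus\Xi$, where $y^B$ is $y$ with the coordinates in $B$ set to zero. With $F_0=0$, the values are
$$F_k(y,B)=\ell\langle c,y\rangle+\mathbb E\,F_{k-1}(y^B\oplus\Xi),\qquad F_k(y)=\min_BF_k(y,B).$$
For $k\le L$, these functions are nondecreasing in $y$, are $L$-Lipschitz in the $\ell_1$ norm, and lie in $[0,Ln]$. Define
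$$\mathcal E=\max_{k<L}\,\sup_y\Bigl|\mathbb E\,F_k(y\oplus\Xi)-\frac1{M'}\sum_iF_k(y\oplus\hat\Xi_i)\Bigr|.$$
We have $\mathbb E\,\mathcal E=O(L\zeta n)$. Indeed, replacing each $\hat\Xi_i$ by its hidden vector costs $O(L\zeta n)$ in expectation, as does rounding $y$ to a grid of spacing $\zeta$. The grid has at most $e^{n/\zeta}$ points. The hidden vectors are independent, so at each point the deviation exceeds $L\zeta n$ with probability at most $2e^{-2n/\zeta}$.

Consider the empirical game in which $\Xi$ is uniform on the samples. By induction on $k$, its values differ from $F_k(y,B)$ by at most $L\mathcal E$. From a given state, it is a tree with $O((M')^L)$ nodes.

On this tree, each object has its own finite decision process. Its state is the current node and the last ancestor at which the object was chosen. Write the occupation-measure linear program of each process and add their objectives. At each node, require that the expected number of chosen objects, conditioned on reaching the node, be at most $(1-\zeta)\ell$. This is a polynomial-size relaxation of the empirical game.

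To round its solution, each object independently draws a deterministic strategy with the prescribed occupation measure. With probability $\zeta$, it discards that strategy and is never chosen. Discarding adds at most $\zeta Ln$ to the expected cost. At each node, the load is a sum of $n$ independent indicators whose mean is $\Omega(\zeta\ell)$ below capacity. By Hoeffding's inequality and a union bound, all nodes are feasible with probability $1-o(1)$ as $n\to\infty$. We return the set at the root in that case, and the empty set otherwise.

For every input $(y,k)$, the returned set therefore satisfies
$$\mathbb E_B\,F_k(y,B)\le F_k(y)+2L\mathcal E+O(\zeta Ln).\tag{12}$$
Our crawler applies this procedure to $(\hat y,k)$ when $k$ windows remain in the epoch.

**Step 4: Bound the crawler's cost.** The expected staleness in a window starting from $y$ is at most
$$\ell\langle c,y+\mathbb E\Xi\rangle\le\ell\langle c,y\rangle+K^2\delta\ell.$$
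The next state is coordinatewise at most $y^B\oplus\Xi$, and $\Xi$ is independent of the past. Planning from $\hat y$ instead of $y$ adds at most $2L\|y-\hat y\|_1$ to (12). By (11), the expected errors average $O(L^2\zeta n)=O(\delta\ell)$ per window.

Monotonicity now lets the values $F_k$ telescope. On average over complete epochs, the crawler's expected cost per epoch is at most
$$F_L(\mathbf 1)+O(K^2\delta)L\ell.\tag{13}$$

**Step 5: Compare with $\pi$.** Fix an epoch. We describe a strategy for the window game started from $\mathbf 1$. The player simulates $\pi$ on an independently drawn past. After each window, it draws that window's arrivals and updates conditionally on $\Xi$ and continues the simulation. This reproduces the law of $\pi$. By backward induction, no strategy using such history and private randomness costs less than $F_L(\mathbf 1)$.

At the outset, the player abandons each object independently with probability $3\delta$. In each window, it chooses the non-abandoned objects that $\pi$ queried in the preceding window, together with the next $\delta\ell$ objects in a fixed cyclic order. All these sets are feasible with probability $1-o(1)$. If one is not, the player chooses nothing, and this event adds $o(KL\ell)$ to the expected cost.

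After $n/(\delta\ell)=\delta L$ windows, every object has been chosen. These windows cost at most $K\delta L\ell$. From then on, for each non-abandoned $v$, the coordinate $y_v^B$ is at most the staleness probability of $v$ under $\pi$ at the start of the window. Indeed, this holds when $v$ is chosen, and it persists until $\pi$ queries $v$, after which $v$ is chosen again.

The abandoned objects, the set $B$, and the objects that $\pi$ queries in the current window each have expected total cost weight $O(K\delta)$. Hence $F_L(\mathbf 1)$ is at most the expected staleness of $\pi$ in the epoch plus $O(K\delta)L\ell$.

Combining this with (13), and charging $KL\ell$ for an incomplete final epoch, gives
$$S\le S(\pi)+O(K^2\delta)T+KL\ell\le S(\pi)+\varepsilon T.$$

For the hitting rate, estimate $(p_v)$ from a separate part of the log to expected $\ell_1$ error $\varepsilon$. Truncate the estimates at $K/n$ and use them as costs. By (2), the loss in hitting rate is $O(\varepsilon+n/T)$. Rescaling $\varepsilon$ completes the proof. □

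## 8 CONCLUSION

We showed that hard inference does not prevent effective graph-structured crawling. On every known graph with known rates, and under a budget on expected queries, an efficient crawler nearly matches one that observes the latent events. Its overhead is proportional to their entropy, and this order is necessary in the worst case. For large balanced constant-rate instances with small entropy per step, an additive guarantee survives with one query per step and an unknown graph.

Our results are theoretical, and we did not optimize the dependence on $\varepsilon$. In particular, the constants and running-time exponent in Theorem 7.1 are very large. It remains open whether that theorem has a fully polynomial version, and whether its log can be replaced by the crawler's own observations.
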